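# On the number of evaluations needed by Landweber–Kaczmarz and Newton-type methods in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case number of operator evaluations needed to meet the discrepancy principle, with noise level $\delta$ and factor $\tau$, under the tangential cone condition with constant $\eta<1$ on a ball. For the parameter space $L^s$, $1<s<\infty$, the data space $L^\infty$ and $\eta\geqslant0.641$, every method needs at least $c\,\delta^{-\max\{s,2\}}$ evaluations, even if it receives complete derivatives and solves linearized problems at no cost. The same holds for every smaller $\eta>0$ if $\tau$ lies below an explicit bound. In these cases the locally applied Landweber–Kaczmarz method has optimal order, and a finite bound exists at all noise levels only for parameter spaces with an equivalent uniformly convex norm. If the cone condition is imposed only on a certain closed convex subset of $\ell^s$, $2\leqslant s<\infty$, the cost for $L^\infty$ data jumps from $O(|\log\delta|)$ to order $\delta^{-s}$ exactly across the curve $\tau(1-3\eta)=1+\eta$.

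## 1. Introduction

### 1.1. The cost of solving systems of ill-posed equations

Let $X$ and $Y$ be real Banach spaces. We consider a system with noisy data,

$$F_i(x)=y_i,\qquad \|y_i^\delta-y_i\|\leqslant\delta,\qquad i=1,\dots,m,\tag{1}$$

whose operators satisfy the *tangential cone condition*

$$\|F_i(x')-F_i(x)-F_i'(x)(x'-x)\|\leqslant\eta\,\|F_i(x')-F_i(x)\|\tag{2}$$

with $\eta\in(0,1)$. Iterative regularization methods search for a point $\hat x$ that meets the *discrepancy principle*

$$\|F_i(\hat x)-y_i^\delta\|\leqslant\tau\delta,\qquad i=1,\dots,m.\tag{3}$$

Leitão and Marques Alves [16] proved that their Landweber–Kaczmarz method in Banach spaces (LKB), started near a solution, reaches (3) in finitely many steps if $X$ is uniformly convex and smooth and

$$\beta:=\eta+(1+\eta)/\tau<1.\tag{4}$$

We assume (4) throughout. Their termination result admits every $Y$ and every $\eta<1$, but the steps are as short as the modulus of smoothness of $X^*$ dictates. *Is this slowness, and its dependence on the geometry of $X$, a defect of the method or a consequence of the assumptions?*

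One would expect it to be a defect. An LKB step uses a single functional $F_i'(x)^*\zeta$. A Newton step uses the whole derivative, which determines a linear problem completely, and (2) says that the problem is linear up to a relative error.

To decide the question, let $N(\delta)$ be the least number of evaluations with which some method guarantees (3). An evaluation returns all local information about one operator at one point, and all other computation is free (see section 3). Thus a lower bound for $N(\delta)$ also bounds the number of *outer* iterations of any Newton-type method.

**Example 1.1.** Let $X=L^s(0,1)$ with $1<s<\infty$, let $Y=L^r(0,1)$, and let (2) hold on a ball with $\eta=2/3$. Our results give $N(\delta)=O(|\log\delta|)$ for every $1<r<\infty$. For $r=\infty$, the natural choice for uniform noise [1], they give $N(\delta)\asymp\delta^{-\max\{s,2\}}$, however large $\tau$ is.

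### 1.2. Known step counts and lower bounds

The following results are closest to ours.

- In Hilbert spaces, the Landweber method stops after $O(\delta^{-2})$ steps under (2) with $\eta<1/2$ [5]. For Landweber–Kaczmarz methods with $p$-convex penalties, the proof of [10, lemma 3.4] gives $O(\delta^{-p})$. The step size used in [16] originates in [21].
- Newton-type methods can stop after $O(|\log\delta|)$ outer steps; see [4, 15] for Hilbert spaces. The Banach space analyses [11, 12] require $\eta<1/3$. In [12], (2) is imposed on a sublevel set of a convex functional, which need not have interior points. The usual contraction argument for the residual, used again in the recent work [7], needs
$$\tau(1-3\eta)>1+\eta.\tag{5}$$
- Lower bounds for local oracles go back to Nemirovski and Yudin [19]. We borrow their adaptive adversary and their maximum of shifted affine functions, together with the idea of local smoothing from [3]. Their functions cannot be used directly, because (2) forces level sets to be flat.
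- Recent lower bounds concern Gauss–Newton methods for smooth systems [22] and fixed-point computation with higher derivatives [9]. They address other problem classes.

To our knowledge, no lower bound of power type was known under (2) for methods that receive complete derivatives.

### 1.3. Landweber–Kaczmarz versus Newton-type methods

Put $\eta_*:=(1+\sqrt{17})/8=0.6403\ldots$ and

$$\tau_*(\eta):=1+\frac{4\eta}{1+\eta-4\eta^2}\quad(\eta<\eta_*),\qquad \tau_*(\eta):=\infty\quad(\eta\geqslant\eta_*).\tag{6}$$

Since $4\eta^2-3\eta+1>0$, we have $\tau_*(\eta)>(1+\eta)/(1-\eta)$. Hence $\tau<\tau_*(\eta)$ is compatible with (4) for every $\eta$.

Suppose that $Y$ has no finite cotype, as is the case for $L^\infty$, $C[0,1]$ and $c_0$. We prove the following.

- If (2) holds on a ball and $\tau<\tau_*(\eta)$, then $N(\delta)\geqslant c\,\delta^{-2}$ for small $\delta$ in every infinite-dimensional $X$. For $X=L^s$, $1<s<\infty$, the exact order is $\delta^{-\max\{s,2\}}$, and LKB attains it locally.
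- Under the same conditions, $N(\delta)$ is finite for all $\delta$ if and only if $X$ is isomorphic to a uniformly convex and smooth space. The geometric hypothesis of [16] is therefore necessary, up to renorming, for any method with a worst-case guarantee.
- Condition (5) gives $N(\delta)=O(|\log\delta|)$ on every bounded closed convex domain. On one such domain in $\ell^s$, $2\leqslant s<\infty$, the strict reverse inequality gives $N(\delta)\asymp\delta^{-s}$. In this generality, no method can improve the constant $1/3$.

For comparison, we show that $N(\delta)=O(|\log\delta|)$ on balls for all $\eta<1$ when $X$ is uniformly convex and $Y$ is uniformly smooth.

**Outline of the manuscript**

Section 2 collects the geometric tools. Section 3 defines the model and derives upper bounds. Section 4 contains the main results, namely the lower bounds. Section 5 lists the cases that remain open.

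## 2. Overview of Banach space geometry

### 2.1. Uniform convexity

The modulus of convexity of $X$ is

$$\omega_X(t):=\inf\{1-\|x+x'\|/2:\ \|x\|,\|x'\|\leqslant1,\ \|x-x'\|\geqslant t\},\qquad 0<t\leqslant2,$$

and $X$ is uniformly convex if $\omega_X>0$. We write $\rho_{X^*}$ for the modulus of smoothness of $X^*$.

**Proposition 2.1** [17, section 1.e]. *The function $\omega_X(t)/t$ is nondecreasing, and $\rho_{X^*}(t)=\sup_{0<\varepsilon\leqslant2}\,(t\varepsilon/2-\omega_X(\varepsilon))$.*

Consequently, for $t>0$ and $0<a\leqslant1$,

$$\rho_{X^*}(t)\geqslant at\quad\Longrightarrow\quad t\geqslant2\omega_X(a)/a.\tag{7}$$

Indeed, choose $\varepsilon$ with $t\varepsilon/2-\omega_X(\varepsilon)\geqslant at/2$. Then $\varepsilon\geqslant a$ and $t/2\geqslant\omega_X(\varepsilon)/\varepsilon$.

**Lemma 2.2.** *Let $C_1\supset\dots\supset C_n$ be convex subsets of a uniformly convex space $W$, with $n\geqslant2$, and let $w_k$ have minimal norm in $C_k$. If $\|w_k\|\leqslant\mu$ and $\|w_{k+1}-w_k\|\geqslant\gamma>0$ for all $k$, then $n\leqslant1+1/\omega_W(\gamma/\mu)$.*

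**Proof.** The numbers $a_k:=\|w_k\|$ are nondecreasing. Since $(w_k+w_{k+1})/2\in C_k$,

$$a_k\leqslant a_{k+1}-a_{k+1}\,\omega_W(\gamma/a_{k+1})\leqslant a_{k+1}-\mu\,\omega_W(\gamma/\mu).$$

Summing over $k$ gives the claim. □

### 2.2. Finite-dimensional structure

A space is *superreflexive* if and only if it has an equivalent uniformly convex norm [2]. This norm can also be chosen uniformly smooth, and every uniformly smooth space is superreflexive [20].

We say that $X$ has *property* $(Q_s)$, $1<s<\infty$, if there is $\Gamma>0$ with the following property. For each $k$ there is a linear map $Q:X\to\ell_k^s$ with $\|Q\|\leqslant1$ under which every $u$ has a preimage of norm at most $\Gamma\|u\|$. The space $\ell^s$ has $(Q_s)$, and so does $L^s=L^s(0,1)$, by averaging over disjoint intervals.

**Theorem 2.3.**

*(i) (James [8]) If $X$ is not superreflexive, then for every $M$ there are $u_1,\dots,u_M\in X$ and $f_1,\dots,f_M\in X^*$, all of norm at most one, with $\langle f_i,u_j\rangle=1/2$ for $i\leqslant j$ and $\langle f_i,u_j\rangle=0$ for $i>j$.*

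*(ii) (Maurey–Pisier [18]) $Y$ has no finite cotype if and only if, for every finite set $I$ and every $\vartheta>1$, there is a linear map $T:\ell^\infty(I)\to Y$ with $\|u\|\leqslant\|Tu\|\leqslant\vartheta\|u\|$.*

*(iii) Every infinite-dimensional $X$ has $(Q_2)$.*

Item (iii) follows by duality from Dvoretzky's theorem [20], applied to $X^*$.

## 3. Upper bounds for the number of evaluations

Fix $m$, $\eta$, $\tau$, a point $x_0\in X$, a radius $\rho_0>0$ and sets $B\subset D$ of one of two kinds.

- *Ball setting.* $B=\{x:\|x-x_0\|\leqslant\rho_0\}$ and $D=\{x:\|x-x_0\|<\rho_1\}$, where $\rho_0<\rho_1<\infty$.
- *Constrained setting.* $B=D$ is closed and convex, contains $x_0$, and lies within distance $\rho_0$ of $x_0$.

**Assumption 3.1.** The operators and data satisfy the following conditions.

(P1) Each $F_i$ is $C^1$ on an open set containing $D$, and $\|F_i'\|\leqslant1$ on $D$.

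(P2) Inequality (2) holds for all $x,x'\in D$ and all $i$.

(P3) Some $\bar x\in B$ satisfies $\|F_i(\bar x)-y_i^\delta\|\leqslant\delta$ for all $i$.

A *method* knows the fixed quantities above, $\delta$ and the data. In one *evaluation* it chooses an index $i$ and a point $z\in D$, and receives the germ of $F_i$ at $z$. This includes the value, the operator $F_i'(z)$ and all higher derivatives that exist. Its choices and its output $\hat x\in D$ are arbitrary deterministic functions of the answers received so far.

We define $N(\delta)$, possibly infinite, as the least number of evaluations with which some method achieves (3) for every system satisfying assumption 3.1. Constants $c,C>0$ may depend on the fixed quantities, but not on $\delta$ or the system.

Under (P1), the LKB method with exponent $p\in(1,\infty)$ reads as follows. Let $i_n$ run cyclically through the equations and put $R_n:=F_{i_n}(x_n)-y_{i_n}^\delta$. If $\|R_n\|\leqslant\tau\delta$, then $x_{n+1}=x_n$. Otherwise the step is *active*, and

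$$J_p(x_{n+1})=J_p(x_n)-t_n\|x_n\|^{p-1}F_{i_n}'(x_n)^*\zeta_n,\qquad \frac{\rho_{X^*}(t_n)}{t_n}=\min\Big\{\frac{c_0\|R_n\|}{\|x_n\|},\ \rho_{X^*}(1)\Big\}.$$

Here $J_p$ is the duality mapping, $\zeta_n$ is a norming functional of $R_n$, and $c_0>0$ is the constant in [16, (10)]. The method stops after a cycle without active steps.

**Lemma 3.2** (Cost of LKB). *In the ball setting, let $X$ be uniformly convex and smooth, let $x_0\neq0$, and let $\rho_0$ be sufficiently small in terms of $X,p,x_0,\rho_1$. For small $\delta$, LKB achieves (3) within $C/\omega_X(c\delta)$ evaluations.*

**Proof.** Let $D_p$ be the Bregman distance of $\|\cdot\|^p/p$ and put $\varrho:=\min\{\rho_1,\|x_0\|\}/4$. By uniform convexity there is $\bar\rho>0$ such that $\|\bar x-x_0\|\leqslant\varrho$ and $D_p(\bar x,x)\leqslant\bar\rho$ imply $\|x-\bar x\|\leqslant\varrho$. For small $\rho_0\leqslant\varrho$ we have $D_p(\bar x,x_0)\leqslant\min\{\bar\rho,\|\bar x\|^p/p\}$. Thus hypotheses (A0), (A1) and (A3) of [16] hold.

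By [16, lemmas 3.2 and 3.4], $D_p(\bar x,x_n)$ is nonincreasing and

$$\sum_{n\ \mathrm{active}}t_n\|x_n\|^{p-1}\|R_n\|\leqslant C\,D_p(\bar x,x_0).$$

(These lemmas are not affected by the gap in a later proof of [16] that was noted in [10].) In particular, $\|x_n-x_0\|\leqslant\|x_0\|/2$. An active step has $\|R_n\|>\tau\delta$, so $\rho_{X^*}(t_n)\geqslant c\delta t_n$. By (7), it contributes at least $c'\omega_X(c\delta)$ to the sum. Every cycle except the last contains an active step. □

For the other upper bounds, let $F:=(F_1,\dots,F_m)$ and give $Y^m$ the maximum norm. Then $F$ satisfies (P1)–(P3). Put $r(z):=\|F(z)-y^\delta\|$ and

$$H(z):=\{x\in X:\ \|F(z)-y^\delta+F'(z)(x-z)\|\leqslant\eta\,r(z)+(1+\eta)\delta\}.$$

This closed convex set is known after $m$ evaluations, and it contains $\bar x$ by (2). If $r(z)>\tau\delta$, the bound defining it is at most $\beta r(z)$, so

$$(1-\beta)\,r(z)\leqslant\|F'(z)(x-z)\|\leqslant2r(z),\qquad x\in H(z).\tag{8}$$

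We use the following outer approximation scheme, which is of the type introduced by Haugazeau [6] and used in level methods [14].

**Algorithm 3.1.** Take a level $t\geqslant\tau\delta$, a closed convex set $C_1\subset B$ containing $\bar x$, and an affine isomorphic embedding $S$ of $X$ into a uniformly convex Banach space $W$. Set $k=1$.

- *Step 1.* Let $z_k$ minimize $\|Sx\|$ over $C_k$, and evaluate $F$ at $z_k$.
- *Step 2.* IF $r(z_k)\leqslant t$ THEN STOP.
- *Step 3.* Set $C_{k+1}:=C_k\cap H(z_k)$, increase $k$ by one and GO TO Step 1.

**Proposition 3.3.**

*(i) If $X$ is superreflexive, then $N(\delta)<\infty$ for all $\delta>0$. If $X$ is uniformly convex, then $N(\delta)\leqslant C/\omega_X(c\delta)$ for small $\delta$.*

*(ii) If (5) holds, then $N(\delta)=O(|\log\delta|)$.*

*(iii) In the ball setting, if $X$ and $Y$ are superreflexive, then $N(\delta)=O(|\log\delta|)$.*

**Proof.** (i) Use $C_1=B$, $t=\tau\delta$ and $Sx=x-x_0$, where $W$ is $X$ with a uniformly convex norm. By (8) and (P1), $\|z_{k+1}-z_k\|\geqslant(1-\beta)\tau\delta$. Lemma 2.2 applies.

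(ii) This is the known contraction argument. Start at $x_0$, where $r(x_0)\leqslant\rho_0+\delta$. While $r(z)>\tau\delta$, replace $z$ by any $z'\in B\cap H(z)$. By (2),

$$r(z')\leqslant\beta r(z)+\eta\,(r(z)+r(z')).$$

The residual therefore contracts by the factor $(\beta+\eta)/(1-\eta)$, which is less than one by (5).

(iii) Let $z_0\in B$ have residual $r>\tau\delta$, and put $A:=F'(z_0)$. Give $W:=X\times Y^m$ a fixed equivalent uniformly convex norm. Run the algorithm with

$$C_1=B\cap H(z_0),\qquad t=\max\{r/2,\tau\delta\},\qquad Sx=(x-z_0,\ A(x-z_0)/r).$$

By (8), $\|Sx\|\leqslant C$ on $C_1$.

Let $z\in C_1$, $\|h\|<\rho_1-\rho_0$ and $\|Ah\|\leqslant r$. Condition (2) at $z_0$ gives $\|F(z_0+h)-F(z_0)\|\leqslant r/(1-\eta)$ and $\|F(z)-F(z_0)\|\leqslant2r/(1-\eta)$. Condition (2) at $z$ then gives

$$\|F'(z)h\|\leqslant\|F'(z)(z_0+h-z)\|+\|F'(z)(z_0-z)\|\leqslant5r\,\frac{1+\eta}{1-\eta}.$$

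By homogeneity, $\|F'(z)h\|\leqslant Cr\|(h,Ah/r)\|_W$ for all $h\in X$. Together with (8), this yields $\|Sz_{k+1}-Sz_k\|\geqslant c$. By lemma 2.2, a bounded number of evaluations halves the residual or achieves (3). Starting at $x_0$, we repeat this $O(|\log\delta|)$ times. □

## 4. Complexity analysis

### 4.1. The cone condition on a ball

This subsection concerns the ball setting. We first isolate the property of $X$ that allows a solution to be concealed from a method.

**Definition 4.1.** An *$(n,\alpha,\varepsilon)$-system* consists of a finite set $\Sigma\subset B$, a finite set $\Xi$ of affine functions $X\to\mathbb R$, and a selection rule. The functions are $\alpha^{-1}$-Lipschitz and take values in $\{0,1\}$ on $\Sigma$. The rule assigns to each sequence $z_1,\dots,z_n\in D$ functions $q_1,\dots,q_n\in\Xi$ and a point $\bar x\in\Sigma$ such that

(S1) $q_k$ depends only on $z_1,\dots,z_k$;

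(S2) $q_1\leqslant\dots\leqslant q_n$ on $\Sigma$, and $q_n(\bar x)=0$;

(S3) $|q_l(z_k)-1|\leqslant\varepsilon$ whenever $k\leqslant l$.

Let $V_{n,M}$ be the set of words of length $1,\dots,n$ over $\{1,\dots,M\}$. We write $v\preceq w$ if $v$ is an initial segment of $w$. A *child* of $v$ is an extension of $v$ by one letter.

**Lemma 4.2.** *An $(n,\alpha,\varepsilon)$-system exists for all $n$ and $\varepsilon>0$*

*(i) with $\alpha=\rho_0/(\Gamma n^{1/s})$, if $X$ has $(Q_s)$;*

*(ii) with $\alpha=\rho_0/4$, if $X$ is not superreflexive.*

**Proof.** (i) Take $M>(\rho_1/(\alpha\varepsilon))^s$ and a map $Q:X\to\ell^s(V_{n,M})$ as in $(Q_s)$. For each word $\sigma$ of length $n$, choose $x_\sigma\in B$ with $Q(x_\sigma-x_0)=\alpha\sum_{v\preceq\sigma}e_v$. These points form $\Sigma$. The set $\Xi$ consists of the functions

$$q^v(x):=1-\alpha^{-1}(Q(x-x_0))_v .$$

Thus $q^v(x_\sigma)$ equals $0$ if $v\preceq\sigma$ and $1$ otherwise.

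For $z\in D$, fewer than $M$ words $w$ satisfy $|q^w(z)-1|>\varepsilon$. Starting from the empty word $v_0$, we can therefore choose a child $v_k$ of $v_{k-1}$ such that $|q^w(z_k)-1|\leqslant\varepsilon$ for all $w\succeq v_k$. Put $q_k:=q^{v_k}$ and $\bar x:=x_{v_n}$.

(ii) Put $b:=\lceil4\rho_1/(\rho_0\varepsilon)\rceil$ and apply theorem 2.3(i) with $M=2b^n$. Let $\Sigma$ consist of the points $x_0+\rho_0u_j$, and let $\Xi$ consist of the functions

$$q^{i,i'}(x):=1-2\rho_0^{-1}\langle f_i-f_{i'},x-x_0\rangle,\qquad i<i'.$$

At $x_0+\rho_0u_j$, this function equals $0$ if $i\leqslant j<i'$ and $1$ otherwise.

Start with $I_0=\{1,\dots,M\}$. By the pigeonhole principle there is $I_k\subset I_{k-1}$ with $|I_k|\geqslant|I_{k-1}|/b$ on which the numbers $2\rho_0^{-1}\langle f_i,z_k-x_0\rangle$ differ by at most $\varepsilon$. Put $q_k:=q^{\min I_k,\max I_k}$ and $\bar x:=x_0+\rho_0u_{\min I_n}$. Since the sets $I_k$ are nested and $|I_n|\geqslant2$, (S1)–(S3) hold. □

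The next lemma is the main construction. One component of the operator keeps the residual large and discloses one function $q_k$ per evaluation. The other components enlarge the right-hand side of (2) until the cone condition holds, but disclose nothing at the evaluation points.

**Lemma 4.3.** *Let $0<\eta_0<\eta_*$ and $1/2<b<1$, and put*

$$\lambda:=\frac{2\eta_0}{1+\eta_0},\qquad\kappa:=2\lambda\eta_0,\qquad d:=\frac{1-\kappa b}{2},\qquad\varepsilon:=\frac{1-b}{6n}.$$

*Given an $(n,\alpha,\varepsilon)$-system, there are a finite set $I$ and, for each sequence $z_1,\dots,z_n\in D$, a $C^\infty$ map $G:X\to\ell^\infty(I)$ such that*

*(a) $\|G(\bar x)\|=d$ and $\|G(z_k)\|\geqslant d+\lambda b$ for all $k$;*

*(b) the germ of $G$ at $z_k$ depends only on $z_1,\dots,z_k$;*

*(c) $\|G'\|\leqslant3/\alpha$, and $G$ satisfies (2) on all of $X$ with constant $\eta_0$.*

**Proof.** Note that $\lambda,\kappa\in(0,1)$.

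*Step 1: definition of $G$.* Let $\varphi$ be an even smooth probability density supported in $[-\varepsilon,\varepsilon]$, and put $P_\mu:=\min\{\cdot,\mu\}*\varphi$. This function is concave, with $0\leqslant P_\mu'\leqslant1$. It satisfies $P_\mu(t)=t$ for $t\leqslant\mu-\varepsilon$ and $P_\mu(t)=\mu$ for $t\geqslant\mu+\varepsilon$.

Let $\Phi:\mathbb R^n\to\mathbb R$ be the convolution of $\max_k(t_k-5k\varepsilon)$ with $\varphi^{\otimes n}$, shifted by a constant so that $\Phi(0)=0$. Then $\Phi$ is smooth and convex, its gradient is a probability vector, and $\Phi(t)\geqslant t_n-5n\varepsilon$. On the open set where $t_l-t_k<3\varepsilon$ for all $l>k$, the terms with $l>k$ never attain the maximum inside the convolution. There, $\Phi$ is a fixed function of $t_1,\dots,t_k$.

Define

$$L:=\tfrac12P_{1-3\varepsilon}(q_n)+\tfrac12\Phi(q_1,\dots,q_n),\qquad g:=P_b(L).$$

Let $\Lambda$ be the set of all differences $\ell=q-q'$ with $q,q'\in\Xi\cup\{0\}$ and $\ell(\Sigma)\subset\{0,1\}$. Put $I:=\Lambda\cup\{*\}$ and

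$$G_*:=d+\lambda L,\qquad G_\ell:=\ell-\tfrac12-\kappa\big(\ell(\bar x)-\tfrac12\big)(b-g),\quad\ell\in\Lambda.\tag{9}$$

Since $L$ and $g$ are $\alpha^{-1}$-Lipschitz, $\|G'\|\leqslant3/\alpha$.

*Step 2: proof of (a) and (b).* By (S2), all $q_k$ vanish at $\bar x$. Hence $L(\bar x)=g(\bar x)=0$, and every component of $G(\bar x)$ has modulus $d$.

By (S3), near $z_k$ the first term of $L$ is constant and the second involves only $q_1,\dots,q_k$. Moreover,

$$L(z_k)\geqslant\tfrac12(1-3\varepsilon)+\tfrac12(1-\varepsilon-5n\varepsilon)>b+\varepsilon .$$

This proves (a). It also shows that $g=b$, and hence $G_\ell=\ell-1/2$, near $z_k$. Now (b) follows from (S1).

*Step 3: the cone condition.* Fix $x,x'\in X$. For a function $f$ on $X$, write $\Delta f:=f(x')-f(x)$ and $\dot f:=f'(x)(x'-x)$. Put

$$\nu:=\|\Delta G\|,\qquad q_0:=0,\qquad h_k:=\Delta q_k,\qquad h^+:=\max_{0\leqslant k\leqslant n}h_k,\qquad h^-:=\min_{0\leqslant k\leqslant n}h_k .$$

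The number $\Delta g$ lies between $0$ and $\Delta L$. The component $G_*$ therefore gives

$$|\Delta g|\leqslant|\Delta L|\leqslant\nu/\lambda.\tag{10}$$

For $0\leqslant k\leqslant l\leqslant n$, the function $q_l-q_k$ belongs to $\Lambda$ and vanishes at $\bar x$, by (S2). Its component gives

$$|h_l-h_k-\tfrac\kappa2\Delta g|\leqslant\nu.\tag{11}$$

Since $\kappa/(2\lambda)=\eta_0$, inequalities (10) and (11) imply $h^+-h^-\leqslant(1+\eta_0)\nu$.

Let $f$ be either $P_{1-3\varepsilon}(q_n)$ or $\Phi(q_1,\dots,q_n)$. Both $\Delta f$ and $\dot f$ lie in $[h^-,h^+]$. The error $\Delta f-\dot f$ is nonpositive in the first case, by concavity, and nonnegative in the second, by convexity. Since the two errors have opposite signs,

$$|\Delta L-\dot L|\leqslant\tfrac12(h^+-h^-)\leqslant\tfrac12(1+\eta_0)\nu\leqslant\nu.\tag{12}$$

In particular, $|\Delta G_*-\dot G_*|\leqslant\frac\lambda2(1+\eta_0)\nu=\eta_0\nu$.

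We next show that $|\Delta g-\dot L|\leqslant\nu$. If $\Delta L\geqslant0$, then $0\leqslant\Delta g\leqslant\Delta L$, so $\Delta g-\dot L\leqslant\nu$ by (12). Also, (11) with $k=0$ gives

$$\dot L\leqslant h^+\leqslant\nu+\tfrac\kappa2\Delta g\leqslant\nu+\Delta g .$$

If $\Delta L\leqslant0$, the same argument applies with reversed signs and $h^-$ in place of $h^+$.

Finally, $\dot g=\theta\dot L$ for some $\theta\in[0,1]$. By (10) and $\lambda<1$,

$$|\Delta g-\dot g|\leqslant(1-\theta)|\Delta g|+\theta|\Delta g-\dot L|\leqslant\nu/\lambda .$$

Since each $\ell\in\Lambda$ is affine, $|\Delta G_\ell-\dot G_\ell|=\frac\kappa2|\Delta g-\dot g|\leqslant\eta_0\nu$. This proves (c). □

**Theorem 4.4** (Lower bound on balls). *In the ball setting, let $Y$ have no finite cotype and let $\tau<\tau_*(\eta)$. Then, for all sufficiently small $\delta$,*

*(i) $N(\delta)\geqslant c\,\delta^{-s}$ if $X$ has $(Q_s)$, and in particular $N(\delta)\geqslant c\,\delta^{-2}$ if $\dim X=\infty$;*

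*(ii) $N(\delta)=\infty$ if $X$ is not superreflexive.*

**Proof.** Choose $\eta_0<\min\{\eta,\eta_*\}$ with $\tau<\tau_*(\eta_0)$. In the notation of lemma 4.3, $\tau_*(\eta_0)=1+2\lambda/(1-\kappa)$, which is the limit of $(d+\lambda b)/d$ as $b\to1$. We can thus fix $b<1$ and $\vartheta>1$, depending only on $\eta$ and $\tau$, such that

$$\vartheta\eta_0\leqslant\eta,\qquad d+\lambda b>\vartheta\tau d .$$

We claim that $N(\delta)\geqslant n$ whenever an $(n,\alpha,\varepsilon)$-system exists with $\varepsilon=(1-b)/(6n)$ and $\delta\leqslant d\alpha/3$. Take $T$ from theorem 2.3(ii) and set

$$F_1=\dots=F_m:=\frac{\delta}{\vartheta d}\,TG,\qquad y_i^\delta:=0.\tag{13}$$

By lemma 4.3, this system satisfies assumption 3.1 for every sequence $z_1,\dots,z_n$.

Consider a method that uses at most $n-1$ evaluations, padded to exactly $n-1$. Let $z_k$ be its $k$th evaluation point, and answer with the germ determined by $z_1,\dots,z_k$ in lemma 4.3(b). Let $z_n$ be its output. All answers are correct for the system (13) associated with $z_1,\dots,z_n$, yet

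$$\|F_1(z_n)-y_1^\delta\|\geqslant\frac{\delta(d+\lambda b)}{\vartheta d}>\tau\delta .$$

This proves the claim.

By lemma 4.2, we may take $n=\lfloor(d\rho_0/(3\Gamma\delta))^s\rfloor$ in case (i). In case (ii), every $n$ is allowed once $\delta\leqslant d\rho_0/12$. □

**Corollary 4.5** (Optimality of LKB). *Assume the hypotheses of theorem 4.4.*

*(i) If $X=L^s$ or $X=\ell^s$ with $1<s<\infty$, then $N(\delta)\asymp\delta^{-\max\{s,2\}}$ as $\delta\to0$. LKB attains this order under the hypotheses of lemma 3.2.*

*(ii) $N(\delta)<\infty$ for all $\delta>0$ if and only if $X$ is superreflexive.*

**Proof.** The spaces in (i) have $(Q_{\max\{s,2\}})$ and satisfy $\omega_X(t)\geqslant c\,t^{\max\{s,2\}}$ [17]. Combine theorem 4.4 with lemma 3.2 and proposition 3.3(i). □

**Remark 4.6.** Randomization does not avoid the bound in theorem 4.4(i). In lemma 4.2(i), each word $\sigma$ of length $n$ defines a system (13). It satisfies assumption 3.1, whose verification used only (S2). Draw the letters of $\sigma$ independently and uniformly. As long as (S3) holds for the earlier points, $z_k$ is a function of the first $k-1$ letters and the random seed of the method. Hence (S3) fails with probability at most $n(\rho_1/(\alpha\varepsilon))^s/M$. For large $M$, any randomized method with $n-1$ evaluations therefore fails with probability close to one on some admissible system.

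### 4.2. The cone condition on a convex set

Let $V$ be the set of nonempty finite words over $\mathbb N$, and identify $\ell^s$ with $X=\ell^s(V)$. Define

$$\mathcal C:=\Big\{u\in X:\ u_v\geqslant0\ \text{ and }\ u_v\geqslant\sum_{j}u_{vj}\ \text{ for all }v\in V\Big\},\qquad K:=\{u\in\mathcal C:\ \|u\|\leqslant1\}.$$

Both sets are closed and convex. If $u\in\mathcal C$ and $u_v=0$, then all coordinates extending $v$ vanish and can only increase. The cone condition then tests the derivative in fewer directions, which permits a sharper construction.

**Lemma 4.7.** *Let $0<\eta_0<1/3$, $d:=(1-3\eta_0)/(1+\eta_0)$, $n\in\mathbb N$ and $\epsilon_0>0$. There is $\varepsilon>0$ such that, for every $M$ and every path $v_1\prec\dots\prec v_n$ in $V_{n,M}$, there is a $C^\infty$ map $G:X\to\ell^\infty(V_{n,M})$ with the following properties.*

*(a) $\|G(\bar u)\|=d$ for $\bar u:=\sum_ke_{v_k}$, and $\|G(u)\|\geqslant1-\epsilon_0$ if $u\in\mathcal C$ and $u_{v_n}\leqslant\varepsilon$.*

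*(b) If $u\in\mathcal C$ and $u_{v_k}\leqslant\varepsilon$, the germ of $G$ at $u$ depends on the path only through $v_k$.*

*(c) On $\mathcal C$, $\|G'\|\leqslant4$ and $G$ satisfies (2) with constant $\eta_0+\epsilon_0$.*

**Proof.** Write $u_{(k)}:=u_{v_k}$ and $|h|:=\max_{w\in V_{n,M}}|h_w|$. Put $a:=2\eta_0<2/3$ and $\kappa:=1-d=4\eta_0/(1+\eta_0)$. Then $\kappa-a=\eta_0(2-\kappa)$.

*Step 1: linear models.* For $1\leqslant k\leqslant n$ and $w\in V_{n,M}$, define

$$(A_ku)_w:=\begin{cases}2u_w-a\,u_{(k)},&w\preceq v_k,\\ (2-2a)u_w+a\,u_{(k)},&w\succ v_k,\\ 2u_w+a\,u_{(k)},&\text{otherwise,}\end{cases}\qquad (A_{n+1}u)_w:=\begin{cases}2u_w-\kappa\,u_{(n)},&w\preceq v_n,\\ 2u_w+\kappa\,u_{(n)},&\text{otherwise.}\end{cases}$$

All these maps satisfy $\|A_kh\|\leqslant3|h|$.

Let $u\in\mathcal C$ and $w\succ v_k$. Then $u_{(n)}\leqslant u_w\leqslant u_{(k)}$ if $w\preceq v_n$, and $0\leqslant u_w\leqslant u_{(k)}-u_{(n)}$ otherwise. It follows that every component of $(A_k-A_{n+1})u$, including those with $w\not\succ v_k$, has the form

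$$\pm(\kappa-a)u_{(n)}+t\,a\,(u_{(k)}-u_{(n)}),\qquad|t|\leqslant1 .$$

Therefore

$$\|(A_k-A_{n+1})u\|\leqslant\eta_0(2u_{(k)}-\kappa u_{(n)})\leqslant u_{(k)},\qquad u\in\mathcal C.\tag{14}$$

In particular, $E_k:=A_k-A_{k+1}$ satisfies $\|E_ku\|\leqslant2u_{(k)}$ on $\mathcal C$.

Next, let $\tilde A$ be a convex combination of $A_1,\dots,A_{n+1}$ in which $A_{n+1}$ has weight $\pi$. Given $h\in X$, choose $i$ with $|h_{(i)}|=\bar h:=\max_k|h_{(k)}|$. All numbers $(A_kh)_{v_i}$ have the sign of $h_{(i)}$ and modulus at least $(2-3a)\bar h$. For $k=n+1$, the modulus is at least $2\bar h-\kappa|h_{(n)}|$. Moreover, $|(\tilde Ah)_w|\geqslant(2-2a)|h_w|-\bar h$ for every $w$. Hence

$$\|\tilde Ah\|\geqslant\pi\,(2\bar h-\kappa|h_{(n)}|),\qquad |h|\leqslant C\|\tilde Ah\|,\tag{15}$$

where $C$ depends only on $\eta_0$.

*Step 2: definition of $G$.* Let $\gamma\in(0,1)$ be small. Since $\int_0^\gamma\mathrm dt/t=\infty$, there are $\varepsilon\in(0,\gamma/2)$ and a smooth nonincreasing function $\theta$ with

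$$\theta=1\ \text{on}\ (-\infty,2\varepsilon],\qquad\theta=0\ \text{on}\ [\gamma,\infty),\qquad|t\,\theta'(t)|\leqslant\gamma^2 .$$

Thus

$$t\,(\theta(t)-\theta(t'))\leqslant\gamma^2(t'-t),\qquad0\leqslant t\leqslant t'.\tag{16}$$

With $\mathbf 1$ denoting the vector of ones, set

$$A(u):=A_{n+1}+\sum_{k=1}^n\theta(u_{(k)})E_k,\qquad G(u):=A(u)u-\mathbf 1 .$$

We have $A(\bar u)=A_{n+1}$, so all components of $G(\bar u)$ equal $\pm d$. On $\mathcal C$ we have $\|\theta(u_{(k)})E_ku\|\leqslant2\gamma$. If $u_{(n)}\leqslant\varepsilon$, the component of $G(u)$ at $v_n$ therefore has modulus at least $1-2(n+1)\gamma$. This proves (a) for small $\gamma$.

If $u\in\mathcal C$ and $u_{(k)}\leqslant\varepsilon$, the cutoffs with indices $k,\dots,n$ equal one near $u$. There, $A(u')=A_k+\sum_{j<k}\theta(u'_{(j)})E_j$, which proves (b).

*Step 3: derivative and increment.* Let $u,u'\in\mathcal C$ and $h:=u'-u$. We may assume $|h|>0$. Below, the constants in $O(\cdot)$ depend only on $n$ and $\eta_0$. Since $|\theta'(u_{(k)})|\,\|E_ku\|\leqslant2\gamma^2$,

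$$G'(u)h=A(u)h+O(\gamma|h|).\tag{17}$$

Put $\xi_k:=\theta(u_{(k)})$ and $\zeta:=\theta(\gamma|h|)$. We claim that

$$G(u')-G(u)=\tilde Ah+O(\gamma|h|),\qquad\tilde A:=A_{n+1}+\sum_{k=1}^n\min\{\xi_k,\zeta\}E_k.\tag{18}$$

Fix $k$, and let $t\leqslant t'$ be the numbers $u_{(k)},u'_{(k)}$ in increasing order. Let $\tilde u\in\{u,u'\}$ satisfy $\tilde u_{(k)}=t$. Then

$$\theta(u'_{(k)})E_ku'-\theta(u_{(k)})E_ku=\theta(t')E_kh\pm(\theta(t)-\theta(t'))E_k\tilde u .$$

By (16), the last term has norm at most $2\gamma^2|h|$. It remains to replace $\theta(t')$ by $\min\{\xi_k,\zeta\}=\theta(t'')$, where $t'':=\max\{u_{(k)},\gamma|h|\}$. If $t'\leqslant\gamma|h|$, then $\|E_kh\|\leqslant4\gamma|h|$. Otherwise $t',t''\geqslant\gamma|h|$ and $|t'-t''|\leqslant|h|$, so $|\theta(t')-\theta(t'')|\leqslant\gamma$ by (16). In both cases the replacement costs $O(\gamma|h|)$, which proves (18).

*Step 4: the cone condition.* The sequence $(\xi_k)$ is nondecreasing. For any numbers $c_k$ with $c_0=0$, summation by parts gives

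$$\sum_{k=1}^nc_kE_k=\sum_{k=1}^n(c_k-c_{k-1})(A_k-A_{n+1}).$$

Hence $A(u)$ and $\tilde A$ are convex combinations of $A_1,\dots,A_{n+1}$, and $A_{n+1}$ has weight at least $1-\zeta$ in $\tilde A$. Since (17) holds for all $h\in X$, we obtain $\|G'(u)\|\leqslant4$ for small $\gamma$.

Taking $c_k=\max\{\xi_k-\zeta,0\}$ gives

$$A(u)-\tilde A=\sum_{k=1}^n\pi_k(A_k-A_{n+1}),\qquad\pi_k\geqslant0,\qquad\sum_{k=1}^n\pi_k\leqslant1-\zeta .$$

If $\pi_k>0$, then $\xi_k>\zeta$, so $u_{(n)}\leqslant u_{(k)}<\gamma|h|$. For such $k$, (14) applied to $u'$ and $u$ yields

$$\|(A_k-A_{n+1})h\|\leqslant\eta_0(2u'_{(k)}-\kappa u'_{(n)})+\gamma|h|\leqslant\eta_0(2\bar h-\kappa|h_{(n)}|)+2\gamma|h| .$$

By the first inequality in (15), $\|(A(u)-\tilde A)h\|\leqslant\eta_0\|\tilde Ah\|+2\gamma|h|$. With (17) and (18), this gives

$$\|G(u')-G(u)-G'(u)h\|\leqslant\eta_0\|G(u')-G(u)\|+O(\gamma|h|).$$

For small $\gamma$, (18) and the second inequality in (15) give $|h|\leqslant2C\|G(u')-G(u)\|$. Thus (c) holds for a sufficiently small $\gamma$ that does not depend on $M$ or the path. □

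**Theorem 4.8** (Exact threshold). *Let $X=\ell^s$ with $2\leqslant s<\infty$, let $B=D=K$, and let $Y$ have no finite cotype. Then, as $\delta\to0$,*

$$N(\delta)=O(|\log\delta|)\quad\text{if }\ \tau(1-3\eta)>1+\eta,\qquad\quad N(\delta)\asymp\delta^{-s}\quad\text{if }\ \tau(1-3\eta)<1+\eta .$$

*In particular, the second case holds for every $\eta\geqslant1/3$ and every $\tau$ satisfying (4).*

**Proof.** Both upper bounds follow from proposition 3.3.

Suppose that $\tau(1-3\eta)<1+\eta$. Choose $\eta_0<\min\{\eta,1/3\}$ such that $\tau d<1$, with $d$ as in lemma 4.7. Then choose $\vartheta>1$ and $\epsilon_0>0$ with

$$\vartheta(\eta_0+\epsilon_0)\leqslant\eta,\qquad\vartheta\tau d<1-\epsilon_0 .$$

Put $n:=\lfloor(d/(4\delta))^s\rfloor$ and $\alpha:=n^{-1/s}$. Take $\varepsilon$ from lemma 4.7, an integer $M>(\alpha\varepsilon)^{-s}$, and $T$ from theorem 2.3(ii). For every path, the system

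$$F_i(x):=\frac{\delta}{\vartheta d}\,TG(x/\alpha),\qquad y_i^\delta:=0$$

satisfies assumption 3.1 with $\bar x=\alpha\bar u\in K$.

Let $z_1,\dots,z_{n-1}$ be the evaluation points of a method, and let $z_n$ be its output. Since $\|z_k\|\leqslant1$, fewer than $M$ coordinates of $z_k/\alpha$ exceed $\varepsilon$. Starting from the empty word $v_0$, on receiving $z_k$ we choose a child $v_k\in V_{n,M}$ of $v_{k-1}$ with $(z_k/\alpha)_{v_k}\leqslant\varepsilon$. By lemma 4.7(b), this determines the answer at $z_k$, regardless of later choices. By lemma 4.7(a), the output has residual at least $\delta(1-\epsilon_0)/(\vartheta d)>\tau\delta$. Hence $N(\delta)\geqslant n$. □

## 5. Conclusions and future work

For $L^s$ parameters, $L^\infty$ data and $\tau<\tau_*(\eta)$, the slowness of LKB is a consequence of its assumptions: complete derivatives do not improve the worst-case order. The geometry of the data space is decisive. Uniform smoothness of $Y$, which serves in [16] only to prove stability, reduces the cost on balls to $O(|\log\delta|)$.

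For general convex domains, theorem 4.8 locates the transition exactly, apart from the threshold curve itself. For balls, the range where $\tau\geqslant\tau_*(\eta)$ and (5) fails remains open. Its two boundary curves both equal $1+4\eta+O(\eta^2)$, so the transition is determined to first order as $\eta\to0$. The data space $L^1$ is also left open when (5) fails.

As is usual in worst-case analysis, our hard operators depend on $\delta$. It would be interesting to know whether parameter identification problems such as those in [13] show the same behaviour with $L^\infty$ data.
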